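# Newton-Raphson Consensus under uneven packet losses: a golden-ratio threshold for global convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the robust asynchronous Newton-Raphson Consensus a node moves its estimate whenever it sends or receives a packet, so packet losses set the relative speeds of the nodes. We ask how uneven these speeds may be if a small step size is to guarantee convergence from every initial estimate. For scalar problems the largest tolerable ratio of speeds is exactly the golden ratio, independently of the conditioning of the costs. On regular graphs with round-robin broadcasts, this corresponds to a sharp worst-case loss fraction of $(3-\sqrt5)/2\approx38.2\%$. In dimension two or more, no ratio larger than one is tolerable for all costs. Unequal but steady speeds, on the other hand, are harmless in every dimension.

## I. Introduction

Optimization over peer-to-peer networks has to work with independent clocks and unreliable links. Running sums [1] allow a node to recover the information contained in a lost packet. They do not give back the optimization step that the packet would have triggered.

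Several families of algorithms have global guarantees under asynchronous or unreliable communication. They include gradient-push [2], gradient tracking [3], dual ascent [4] and relaxed ADMM [5].

Another family minimizes a sum of second-order Taylor models, each built at its own point. Its centralized members, the incremental and stochastic Newton methods [6], [7], are known for fast local convergence. Its distributed member, the Newton-Raphson Consensus, converges globally for small step sizes when it is synchronous [8], or when gossiping nodes are activated uniformly [9].

Carli, Notarstefano, Schenato and Varagnolo [10] analyzed the robust asynchronous version, ra-NRC, and proved local exponential stability under bounded packet losses; see also [11]. Their informal analysis predicts global convergence, because it lets all the estimates obey the same slow equation. However, a node that loses more packets runs that equation more slowly. To our knowledge, how much of this disparity the algorithm can stand has not been studied.

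The first contribution of this paper is a global convergence theorem for the unmodified ra-NRC on scalar problems. The update rates may vary arbitrarily, provided that they stay within a factor $(1+\sqrt5)/2$ of each other.

The second contribution is to show that this constant is exact, and that it drops to one in higher dimension. Hence the stability in [10], [11] cannot be made global with one step size for all admissible loss patterns. Moreover, for global questions the scalar case is not representative.

The third contribution is a Lyapunov identity that gives global convergence, in every dimension, for arbitrarily unequal steady rates, with an explicit margin for fluctuations.

Sections II and III present the setting and the algorithm. Section IV gives intuitions, Section V the results, and Section VI the conclusions. The longer proofs are in the Appendix.

## II. Problem Formulation and Assumptions

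*Problem formulation.* The $N\ge2$ nodes of a strongly connected directed graph seek the minimizer $x^*\in\mathbb R^n$ of $\sum_i f_i$, where only node $i$ knows $f_i$. We write
$$h_i(x):=\nabla^2f_i(x),\qquad g_i(x):=h_i(x)x-\nabla f_i(x).$$

**Assumption II.1 (Costs).** Each $f_i$ is $\mathcal C^2$, $h_i\succeq\mu I$ for some $\mu>0$, and $g_i$ is bounded.

Boundedness of the $g_i$ is also required by the synchronous global theory [8, Assumption 5]. It holds for quadratic costs, and for logistic and smooth Huber losses with a ridge penalty on all variables.

At each iteration one node broadcasts. A *schedule* specifies the sequence of broadcasting nodes and the packets that are lost.

**Assumption II.2 (Links are persistent).** The iterations are divided into consecutive *frames* of length $B$, and in each frame every link delivers at least one packet.

The assumptions of persistent communications and bounded losses in [10] imply this for a suitable $B$.

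**Definition II.3.** Let $k_i$ be the number of broadcasts plus the number of successful receptions of node $i$ in a frame. Given $R\ge1$ and positive weights $\pi_i$, a schedule is *$(R,\pi)$-balanced* if in every frame
$$k_i/\pi_i\le R\,k_j/\pi_j\qquad\text{for all }i,j.$$
It is *$R$-balanced* if this holds with all $\pi_i=1$.

## III. The Robust Asynchronous Newton-Raphson Consensus Algorithm

We recall the algorithm of [10], in the vector notation of [11]. Every node starts from $x_i=x^o$ and $(y_i,z_i)=(g_i(x^o),h_i(x^o))$. The counters $b_i$ and $r_j^{(i)}$ start from zero.

1. The broadcasting node $i$ divides $(y_i,z_i)$ by its out-degree plus one, adds the result to $b_i$, and sends $b_i$.
2. Each node $j$ that receives the packet adds $b_i-r_j^{(i)}$ to $(y_j,z_j)$ and sets $r_j^{(i)}\leftarrow b_i$.
3. Each node $j$ that has just sent or received performs
$$x_j\leftarrow(1-\varepsilon)x_j+\varepsilon\phi_j,\qquad \phi_j:=[z_j]_c^{-1}y_j,$$
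and adds the resulting change of $(g_j(x_j),h_j(x_j))$ to $(y_j,z_j)$.

In [10] the last addition is postponed to the next action of the node, which produces the same estimates. Here $[z]_c=z$ if $z\succeq cI$, and $[z]_c=cI$ otherwise. The threshold has to be inactive at equilibrium, so we fix throughout
$$0<c\le\mu\theta,\qquad\theta:=N^{-2NB}.$$

## IV. Informal Description of the Effects of Uneven Update Rates

### A. Intuitions behind the slow dynamics

Let $\mathbf x=(x_1,\dots,x_N)$. For small $\varepsilon$, all the $\phi_j$ track the point $\phi=\phi(\mathbf x)$ defined by
$$\sum_i\big[\nabla f_i(x_i)+h_i(x_i)(\phi-x_i)\big]=0. \tag{1}$$
Node $i$ takes $k_i$ steps towards this point in a frame. After a change of time scale, this leads to
$$\dot x_i=\pi_i\nu_i(t)\big(\phi(\mathbf x)-x_i\big),\qquad \nu_i(t)\in[1,R], \tag{2}$$
with arbitrary measurable rates $\nu_i$.

### B. Intuitions behind the golden ratio

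Let $n=1$ and $\pi_i=1$, and let the estimates span an interval of width $w$. If $\phi$ stays inside this interval for a short time $T$, the width shrinks by at least $wT$, and no node moves by more than $RwT$.

The point $\phi$ can then drop below the interval and pull all the nodes down. It can do so only while $\sum_if_i'(x_i)>0$, so some node must remain above the position it had when this sum was last zero. The slowest node therefore descends by at most $RwT$, and the width grows by at most $(R-1)RwT$. Contraction and growth balance when $R(R-1)=1$.

### C. Intuitions behind the role of the dimension

The argument above uses the order of the real line. Inside the interval, where the nodes reverse their motion, suitable costs can make $\phi$ behave almost arbitrarily. In the plane, a node traveling on a circle is at every instant reversing its motion in some direction, and no restriction survives.

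## V. Theoretical Analysis of the Robust Asynchronous Newton-Raphson Consensus

Fix the graph, the costs, $B$ and $c$. We say that ra-NRC is *globally convergent* on a class of schedules if there is $\varepsilon_c>0$ with the following property: for every $\varepsilon\in(0,\varepsilon_c)$, every schedule in the class and every $x^o$, all the estimates converge exponentially to $x^*$. Assumptions II.1 and II.2 are in force throughout. Let
$$R_*:=\frac{1+\sqrt5}{2}.$$

**Theorem V.1.** *If $n=1$ and $R\le R_*$, then ra-NRC is globally convergent on the $R$-balanced schedules.*

**Theorem V.2.** *Let $n=1$ and $R>R_*$, or let $n\ge2$ and $R>1$. There exist $N$, costs with bounded Lipschitz Hessians, and an initial estimate $x^o$ such that the following holds on the complete graph, with round-robin broadcasts and $B=3N$. For every sufficiently small $\varepsilon$, some $R$-balanced pattern of packet losses prevents the estimates from converging.*

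**Theorem V.3.** *For every $n$ and $\pi$, ra-NRC is globally convergent on the $(1,\pi)$-balanced schedules, and in particular on every periodic schedule. If $h_i(x)\preceq\kappa\,h_i(x')$ for some $\kappa>1$ and all $i,x,x'$, it is globally convergent on the $(R,\pi)$-balanced schedules whenever*
$$R<\left(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\right)^2 .$$

Thus the largest ratio tolerated by all costs and networks is $R_*$ for $n=1$, and $1$ for $n\ge2$.

**Corollary V.4.** *Let $n=1$, let all in-degrees be equal, and let each frame consist of complete round-robin rounds. Then ra-NRC is globally convergent on the schedules in which each node misses at most a fraction $(3-\sqrt5)/2$ of its incoming packets per frame. This is false for every larger fraction. For $n\ge2$ it is false for every positive fraction.*

*Proof.* A loss fraction of at most $p$ gives a $1/(1-p)$-balanced schedule, and $1-1/R_*=(3-\sqrt5)/2$. For the converse, Appendix D proves Theorem V.2 with a bound on the loss fraction arbitrarily close to $1-1/R$. ∎

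The positive results use the following reduction, proved in Appendix A.

**Proposition V.5.** *Suppose that the only bounded solution of (2) defined on all of $\mathbb R$ is $x_i\equiv x^*$. Then ra-NRC is globally convergent on the $(R,\pi)$-balanced schedules.*

*Proof of Theorem V.1.* It suffices to treat $R=R_*$, so that $R(R-1)=1$. Along a bounded solution of (2) on $\mathbb R$, put
$$a=\min_ix_i,\quad b=\max_ix_i,\quad w=b-a,\quad d=\operatorname{dist}(\phi,[a,b]),\quad S=\sum_if_i'(x_i).$$
By (1),
$$(b-\phi)\sum_ih_i(x_i)=S+\sum_ih_i(x_i)(b-x_i), \tag{3}$$
and a symmetric identity holds for $a$. Hence $S>0$ implies $\phi<b$, $S<0$ implies $\phi>a$, and $S=0$ implies $d=0$.

*Step 1: growth of the width.* Almost everywhere,
$$\dot w\le-w+(R-1)d. \tag{4}$$
Indeed, if $\phi\in[a,b]$, then $\dot b\le\phi-b$ and $\dot a\ge\phi-a$. If $\phi<a$, then $\dot b\le-(w+d)$ and $\dot a\ge-Rd$. The case $\phi>b$ is symmetric.

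*Step 2: a bound on $\int d$.* Suppose that $S(s)=0$ and $S>0$ on $(s,t)$. Since $S(t)\ge S(s)$ and the $f_i'$ are strictly increasing, some node has $x_i(t)\ge x_i(s)$. On $(s,t)$ we have $\phi<b$, so $\dot x_i\le Rw-d$, strictly where $w>0$. Thus $\int_s^td\le R\int_s^tw$, strictly unless $w\equiv0$ on $(s,t)$. The same holds if $S<0$ on $(s,t)$.

Now let $S(s)=0$ and let $t>s$ be arbitrary. Sum over the components of $\{S\ne0\}\cap(s,t)$, and use $d=0$ elsewhere. This gives again $\int_s^td\le R\int_s^tw$, strictly unless $w\equiv0$. By (4),
$$\text{either}\quad w(t)<w(s),\qquad\text{or}\quad w\equiv d\equiv0\ \text{ on }[s,t]. \tag{5}$$
In the second case all the $x_i$ equal $\phi$, and then (1) gives $x_i=x^*$.

*Step 3: $S$ has arbitrarily early zeros.* Otherwise, say, $S>0$ on $(-\infty,t_0]$. There $b>x^*$ and $\dot b\le\phi-b<0$, so $b\ge b(t_0)>x^*$. By (3), $b-\phi$ has a positive minimum on every compact subset of $\{S\ge0,\ b\ge b(t_0)\}$. Hence $b$ is unbounded in the past, a contradiction.

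*Step 4: conclusion.* The solutions on $\mathbb R$ obeying a given bound form a shift-invariant family. It is compact for locally uniform convergence, by the Arzelà-Ascoli theorem and weak-* compactness of the rates. Among its members with $S(0)=0$, choose one that maximizes $w(0)$. By Step 3 it has an earlier zero of $S$, so (5) forces $w(0)=0$.

Therefore $w$ vanishes at every zero of $S$, for every member of the family. The first alternative in (5) is then impossible, and Step 3 gives $x_i\equiv x^*$. Proposition V.5 concludes the proof. ∎

*Proof of Theorem V.2.* See Appendices B, C and D. ∎

*Proof of Theorem V.3.* Write $h_i=h_i(x_i)$ and $d_i=\phi-x_i$. Consider the symmetrized Bregman divergences
$$W_i(x_i)=\langle\nabla f_i(x_i)-\nabla f_i(x^*),\,x_i-x^*\rangle\ \ge\ \mu|x_i-x^*|^2.$$
Subtract $\sum_i\nabla f_i(x^*)=0$ from (1), and take the inner product with $\phi-x^*=(x_i-x^*)+d_i$. This gives the identity
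$$\sum_i\langle\nabla W_i,d_i\rangle=-\sum_iW_i-\sum_id_i^Th_id_i. \tag{6}$$
For $V=\sum_iW_i/\pi_i$ we have $\dot V=\sum_i\nu_i\langle\nabla W_i,d_i\rangle$. If $R=1$, then $\dot V\le-\sum_iW_i$.

For $R>1$, let $\bar h_i$ be the mean Hessian of $f_i$ on the segment from $x^*$ to $x_i$. Put $u_i=\bar h_i^{1/2}(x_i-x^*)$ and $Q_i=\bar h_i^{-1/2}h_i\bar h_i^{-1/2}$. Then $W_i=|u_i|^2$, and the spectrum of $Q_i$ lies in $[1/\kappa,\kappa]$. Hence
$$\nabla W_i^Th_i^{-1}\nabla W_i=u_i^T(Q_i+2I+Q_i^{-1})u_i\le\frac{(\kappa+1)^2}{\kappa}W_i.$$
Write $\nu_i=\frac{R+1}2(1+\delta_i)$, with $|\delta_i|\le\delta:=\frac{R-1}{R+1}$. Young's inequality and (6) give
$$\dot V\le-\frac{R+1}{2}\Big(1-\frac{\delta^2(\kappa+1)^2}{4\kappa}\Big)\sum_iW_i .$$
The parenthesis is positive exactly under the stated bound on $R$. In both cases $V$ decays at a fixed exponential rate, so it vanishes on every bounded solution defined on $\mathbb R$. Apply Proposition V.5. ∎

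**Remark V.6.** In Theorem V.2 no link loses more than four consecutive packets. The costs and $x^o$ do not depend on $\varepsilon$, while the loss pattern does. The costs come from a separation argument, which gives no explicit bound on $N$.

## VI. Conclusions

We determined how uneven the update rates of ra-NRC may be without endangering global convergence. Steady disparities are harmless. Arbitrarily varying ones are harmless for all costs up to the golden ratio on the line, and for no ratio above one in higher dimension. It remains open to find the scalar threshold for a fixed number of nodes, and to decide whether the dependence on $\kappa$ in Theorem V.3 is sharp.

## Appendix

### A. From the algorithm to the slow dynamics

**Lemma A.1.** *There are $r,\delta,\varepsilon_0>0$ and $\lambda\in(0,1)$, independent of the schedule and of $x^o$, such that for $\varepsilon\le\varepsilon_0$:*

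1. *$|\phi_i(t)|\le r$. Hence $|x_i(t)|\le\max\{r,|x^o|\}$ and $\limsup_t|x_i(t)|\le r$.*
2. *As $\varepsilon\to0$, $\limsup_t|\phi_i(t)-\phi(\mathbf x(t))|=o(1)$, uniformly in the schedule and in $x^o$. For fixed $x^o$, this error is at most $C\lambda^t+o(1)$ for all $t$, uniformly in the schedule.*
3. *If $E(t):=\max_i|x_i(t)-x^*|$ satisfies $\limsup_tE(t)\le\delta$, then $E(t)\to0$ exponentially.*

*Proof.* As in [1], assign to the link $(i,j)$ the mass $b_i-r_j^{(i)}$. Steps 1 and 2 of the algorithm multiply the vector of node and link masses by a column-stochastic matrix $A(t)$, whose nonzero entries are at least $1/N$.

Nodes always retain part of their mass, and every link delivers within any $2B$ iterations. Hence, in a product of $2NB$ consecutive matrices, all entries of the node rows are at least $\theta$. Such a product contracts zero-sum vectors by $1-\theta$ in the $\ell^1$ norm. Also, if $\beta(t+1)=A(t)\beta(t)$ and $\beta(0)$ is the uniform distribution on the nodes, then $\beta_i(t)\ge\theta$ at every node.

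Let $q_j$ stand for $g_j$, $h_j$ or $g_j-h_jx^*$. Let $u_i(t)$ be the corresponding value $y_i$, $z_i$ or $y_i-z_ix^*$ used in step 3. The mass vector minus $\beta(t)\sum_jq_j(x_j(t))$ has zero sum and is driven by the increments of the $q_j$. Therefore
$$\Big|u_i(t)-\beta_i(t+1)\sum_jq_j(x_j(t))\Big|\le C\lambda^t\max_j|q_j(x^o)|+C\sum_{k<t}\lambda^{t-k}\max_j\big|q_j(x_j(k+1))-q_j(x_j(k))\big|. \tag{7}$$

The $g_j$ are bounded and $\|[z]_c^{-1}\|\le1/c$, so claim 1 follows.

On a bounded set, the increments in (7) are $o(1)$ as $\varepsilon\to0$. Moreover $\beta_i\sum_jh_j\succeq2cI$. Thus, once the right side of (7) is small, the threshold is inactive and $\phi_i-\phi=z_i^{-1}(y_i-z_i\phi)$ is of the same order. Together with claim 1, this proves claim 2.

For claim 3, note that $g_j(x)-h_j(x)x^*=-\nabla f_j(x^*)+o(|x-x^*|)$, and that the constant terms sum to zero. So, for small $\delta$, (7) gives from some time $t_0$ on
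$$|\phi_i(t)-x^*|\le C'\lambda^t+\frac{1-\lambda}4\sum_{k=t_0}^t\lambda^{t-k}E(k).$$
Choose $\zeta\in(\lambda,1)$ so close to one that
$$\frac{1-\lambda}{1-\lambda/\zeta}\le2,\qquad\sum_{j\ge0}\varepsilon(1-\varepsilon)^j\zeta^{-2B(j+1)}\le\frac32.$$
Let $K_T=\max_{t_0\le t\le T}\zeta^{-t}E(t)$. Then $\zeta^{-t}|\phi_i(t)-x^*|\le C'+K_T/2$ on $[t_0,T]$. Each node updates within any $2B$ iterations, so unrolling its updates gives $K_T\le C''+\frac34K_T$. Hence $K_T$ is bounded. ∎

*Proof of Proposition V.5.* Suppose that exponential convergence fails along a sequence $\varepsilon\to0$. By Lemma A.1, each of these runs has arbitrarily late times with $E>\delta$. Take one as the time origin, so late that $|x_i|\le r+1$ and $\phi_i-\phi=o(1)$ hold from $\varepsilon^{-2}$ iterations earlier onwards.

Give each frame the duration $\varepsilon\min_i(k_i/\pi_i)$, and interpolate linearly between frames. The resulting curves solve (2) up to a uniform error $o(1)$. Along a subsequence the curves converge locally uniformly and the rates converge weak-*. The limit is a bounded solution on $\mathbb R$ with $E(0)\ge\delta$, a contradiction. ∎

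### B. A duality criterion, and the planar case

To prove Theorem V.2 we prescribe a periodic signal $\psi$ and look for nodes that make $\phi=\psi$. The possible obstructions are linear functionals, which play the role of the multipliers for monotone nonlinearities in [12].

We may assume $R\le2$. Fix $\rho<R$, with $\rho>R_*$ if $n=1$ and $\rho>1$ otherwise. Rescaling time, we may take the rates in an interval $\Lambda=(\nu_-,R\nu_-)$ that contains $[1,\rho]$.

For a smooth $P$-periodic scalar signal $\psi$ we use the following terms.

- A *path* is a $P$-periodic solution of $\dot\xi=\nu(t)(\psi-\xi)$, where $\nu$ is $P$-periodic and measurable, with values in a compact subset of $\Lambda$.
- A *profile* is a smooth nondecreasing function $\gamma$ such that $\gamma'$ has compact support.
- The *output* of a path and a profile is $\gamma(\xi)+\gamma'(\xi)(\psi-\xi)$.
- A pair of times $(s,t)$ is *linked* if some path meets some level $\ell$ exactly at $s$ and $t$ modulo $P$, with $\psi(s)>\ell>\psi(t)$.

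Let $\mathcal K(\psi)$ be the convex cone generated by the outputs that are smooth functions of time. It contains all constants. For a periodic distribution $M$ and $\tau\in\{1,1/\rho\}$, put $F_\tau=M-\tau M'$.

**Lemma B.1.** *Suppose that $\langle M',q\rangle\ge0$ for all $q\in\mathcal K(\psi)$.*

1. *If $(s_0,t_0)$ is linked, then $F_\tau(s)\le F_{\tau'}(t)$ for all $\tau,\tau'\in\{1,1/\rho\}$, as distributions in $(s,t)$ near $(s_0,t_0)$.*
2. *If $(s,t)$ is linked for all $s<t$ in an open interval, then $M$ is constant on that interval. The same holds with $s>t$ in place of $s<t$.*

*Proof.* The linking path is strictly increasing near $s_0$, with $\psi-\xi$ bounded away from zero. On a very short window around $s_0$, replace it by the solution $\xi(\cdot;s)$ of $\tau\dot\xi=\psi-\xi$ with $\xi(s;s)=\ell$, where $s$ ranges over the middle half of the window. Restore continuity by adding affine functions on two flanking intervals of fixed small length. If the window is short enough, the rates remain in a compact subset of $\Lambda$ and no new crossing appears. Do the same near $t_0$, with $\tau'$ and crossing time $t$.

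Let $\gamma_\epsilon$ be a profile that rises from $0$ to $1$ within $[\ell-\epsilon,\ell+\epsilon]$. For small $\epsilon$ the output is smooth. It equals $(1+\tau\partial_u)\gamma_\epsilon(\xi(u;s))$ on the first window, has the analogous form on the second, and is $0$ or $1$ elsewhere.

Average it over $s$ and $t$ with smooth probability densities $\chi,\tilde\chi$, whose distribution functions we call $X,\tilde X$. Let $s(u,y)$ be the time at which the solution of $\tau\dot\xi=\psi-\xi$ through $(u,y)$ meets $\ell$. This function is smooth near $y=\ell$, and $s(u,\ell)=u$. Hence, as $\epsilon\to0$,
$$\int\chi(s)\gamma_\epsilon(\xi(u;s))\,ds=\int\gamma_\epsilon'(y)X(s(u,y))\,dy\longrightarrow X(u)\quad\text{in }\mathcal C^\infty.$$
So the averaged outputs tend to $q=X+\tau\chi-\tilde X-\tau'\tilde\chi$, and
$$0\le\langle M',q\rangle=\langle F_{\tau'},\tilde\chi\rangle-\langle F_\tau,\chi\rangle.$$
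Convolution with product mollifiers extends this inequality to all nonnegative test functions of $(s,t)$. This proves claim 1.

For claim 2, test against $\chi(s)k(t-s)$, where the probability density $k$ concentrates at $0$ from the appropriate side. In the limit, $(\tau-\tau')\langle M',\chi\rangle\ge0$. Exchanging $\tau$ and $\tau'$ gives $M'=0$. ∎

Call a smooth periodic signal $\psi:\mathbb R\to\mathbb R^n$ *rich* if the finite sums $\sum_iv_iq_i$, with unit vectors $v_i$ and $q_i\in\mathcal K(v_i^T\psi)$, are dense among the periodic $\mathcal C^1$ functions.

If $\psi$ is not rich, the Hahn-Banach theorem gives a nonzero distribution that is nonnegative on all these sums. It annihilates constants, so it equals $M'$ for some periodic $M$. To prove richness it therefore suffices to show that every such $M$ is constant.

**Lemma B.2.** *For every $\rho>1$, the signal $\psi(t)=(\cos t,\sin t)$ is rich.*

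*Proof.* Let $v=(\cos\vartheta,\sin\vartheta)$. The path of $v^T\psi$ with constant rate $\nu$ is a positive multiple of $\cos(t-\vartheta-\arctan(1/\nu))$. Given $s<t$ in
$$J_\vartheta=\vartheta+\big(\arctan(1/\rho),\,\arctan 1\big),$$
some $\nu\in(1,\rho)$ places the maximum at $(s+t)/2$, so $(s,t)$ is linked. By Lemma B.1, $v^TM'=0$ on $J_\vartheta$. Every time belongs to $J_\vartheta$ for an interval of angles $\vartheta$, and hence $M'=0$. ∎

### C. A rich scalar signal above the golden ratio

**Lemma C.1.** *If $\rho>R_*$, there is a rich scalar signal that is strictly monotone on some interval.*

*Proof.* Write $z^\uparrow=\max\{z,\rho z\}$ and $z^\downarrow=\min\{z,\rho z\}$. We call *upper* and *lower solutions* the solutions of $\dot\xi=(\psi-\xi)^\uparrow$ and $\dot\xi=(\psi-\xi)^\downarrow$. Their increments near a level $\ell$ are described by
$$U_\ell(I)=\int_I(\psi-\ell)^\uparrow,\qquad D_\ell(I)=\int_I(\psi-\ell)^\downarrow .$$
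Both quantities decrease with $\ell$. We first build a discontinuous signal, and then smooth it and speed it up.

*Step 1: the basic cycle.* Since $\rho(\rho-1)>1$, we can choose $\alpha$ with
$$\frac2{\rho-1}<\alpha<2\rho .$$
An *up-block* has length one. On it $\psi=-1$, except for $m$ equally spaced spikes of width $m^{-2}$ and height $\alpha m$. A *down-block* is its negative. A *rest* has length $a$, with $\psi=0$. A *cycle* consists of a rest, an up-block, a rest and a down-block.

As $m\to\infty$,
$$U_1(\text{cycle})=(\rho-1)\alpha-2-2a+o(1),$$
while $U_{-1}(I)=(2\rho-\alpha)|I|+o(1)$ uniformly over the subintervals $I$ of a down-block. Fix $a$ small, then $m$ large, and then $\eta\in(0,1/100)$ small. By symmetry, for some $c_0>0$,
$$U_\ell(\text{cycle})\ge c_0,\qquad D_\ell(\text{cycle})\le-c_0\qquad\text{for }|\ell|\le1+8\eta, \tag{8}$$
$$U_\ell(I)\ge-a/8\qquad\text{for }\ell\le-1\text{ and }I\text{ inside a down-block}. \tag{9}$$

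*Step 2: detours.* Let $T$ be large. The *detour* centered at $p\le0$ has three consecutive parts:

- a *sweep* $\psi=p-\eta u/T$, in local time $u\in[-6T,5T]$;
- the value $p-1$, for a time $12\eta T$;
- the value $p+1$, for a time $16\eta T$.

Its *core* is the part $-5.95T<u<4.95T$ of the sweep. The detour centered at $p>0$ is the negative of the one centered at $-p$.

Choose centers $-1-\eta=p_0<\dots<p_J=1+\eta$, with gaps of at most $\eta/200$. Insert one detour for each center into a sequence of cycles, immediately after a down-block if $p_j\le0$ and immediately after an up-block otherwise. Repeat the whole pattern periodically.

Separate consecutive detours by so many cycles that the drift (8) exceeds the contribution of any detour. Then there is $C$, independent of $T$, such that
$$U_\ell(I)\ge-C,\qquad D_\ell(I)\le C\qquad\text{for }|\ell|\le1+8\eta, \tag{10}$$
whenever $I$ starts at the end of a detour or ends at the start of one.

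*Step 3: sign conditions.* Call $t$ *rising at $\ell$* if $\psi(t)>\ell$ and $U_\ell(I)\ge0$ for every interval $I$ with endpoint $t$ and length at most one period. Call $t$ *falling at $\ell$* if instead $\psi(t)<\ell$ and $D_\ell(I)\le0$. For large $T$, the following three facts hold, together with their mirror images.

(a) *In a detour centered at $p\le0$, the time $u=-5.9T$ is rising and the time $u=4.9T$ is falling, at every $\ell$ with $|\ell-p|\le\eta/100$.*

In units of $\eta T$, the signed areas of $\psi-\ell$ along the detour are
$$+18,\quad-12.5,\quad-12,\quad+16,$$
each up to an error below $0.1$. More than $17.3$ of the first area lies after $-5.9T$, and more than $11.9$ of the second lies before $4.9T$. Since $\rho>1.6$, we have
$$17.3\rho>24.7,\qquad11.9\rho>18.1>16.1.$$
These inequalities give the required signs inside the detour, with margins proportional to $T$ at both of its ends. Then (10) gives the signs outside. Since also $15.9\rho>24.7$,
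$$U_\ell(I)\ge0\quad\text{for }\ell\le p+\eta/100\text{ and every initial or final segment }I\text{ of the detour}. \tag{11}$$

(b) *Let $u$ lie in the core of a detour with $p\le0$, and let $\ell=\psi(u)$. Then $U_\ell([u',u])\ge1$ for all $u'$ before the sweep, and $D_\ell([u,u'])\le-1$ for all $u'$ after it.*

The sweep contributes at least $\eta T/800$, with the right sign, on either side of $u$. The last two parts of the detour cannot reduce this margin, because $12\rho(1-6\eta)>16(1+6\eta)$. Now apply (10).

(c) *For each up-block, take the open interval that starts $a/4$ after the beginning of the preceding rest and ends $a/4$ before the end of the next rest. Every time in the union $\mathcal T_\uparrow$ of these intervals is rising at $\ell=p_0+\eta/100$.*

On the two rests and between them we have $\psi\ge-1>\ell$, also if a detour is inserted there. An interval with an endpoint in $\mathcal T_\uparrow$ gains at least $a/4$ in a rest before it enters a down-block or the detour attached to it. By (9) and (11), it then loses at most $a/8$ before the next rest.

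The mirror image of (c) gives a set $\mathcal T_\downarrow$ of times falling at $p_J-\eta/100$. The sets $\mathcal T_\uparrow$ and $\mathcal T_\downarrow$ cover the period, and they overlap in the middle halves of the rests.

The inequalities in (a)–(c) follow from pointwise bounds near the endpoint and have a positive margin farther away. They therefore survive, with $1/2$ in place of $1$ in (b), when we replace the jumps of $\psi$ by sufficiently short smooth monotone transitions.

*Step 4: linked pairs.* Speed up $\psi$ so that its period $P$ is small. Over one period, forwards or backwards, a solution started at level $\ell$ stays within $O(P)$ of $\ell$.

Suppose that $s$ is rising at $\ell+\eta/200$. The upper solution through $(s,\ell)$ satisfies $\dot\xi>(\psi-\ell-\eta/200)^\uparrow$. So it lies strictly above $\ell$ for one period after $s$, and strictly below $\ell$ for one period before $s$. The symmetric statement holds for the lower solution through $(t,\ell)$, if $t$ is falling at $\ell-\eta/200$.

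Such a pair, with $s<t<s+P$, is linked. On $[s,t]$ take the minimum of these two solutions. On $[t,s+P]$ take the maximum of the lower solution through $(t,\ell)$ and the upper solution through $(s+P,\ell)$. The result is a path with rates in $[1,\rho]$.

Any two times $s<t$ in the core of a decreasing sweep are also linked. Choose $\ell\in(\psi(t),\psi(s))$ so that the solution with rate one goes from $(s,\ell)$ to $(t,\ell)$. It stays above $\ell$ in between. Complete it on $[t,s+P]$ by the same maximum as before. Inside the sweeps containing their initial points, the two solutions stay below $\ell$ because $\psi$ is monotone. Farther away they stay below $\ell$ by (b), whose margin is now of order $P$, while replacing $\xi$ by $\ell$ in the integrals causes an error $O(P^2)$. Increasing sweeps are symmetric.

*Step 5: $M$ is constant.* By Lemma B.1, $M$ equals a constant $M_j$ on the $j$th core. By (a) and Step 4 at level $p_j$, cores $j$ and $j+1$ contain linked pairs in both directions. Hence all the $M_j$ are equal, and we may take them to be zero.

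Every time in $\mathcal T_\uparrow$ is linked, at level $p_0$, to a time in core $0$. So $F_\tau\le0$ on $\mathcal T_\uparrow$. Symmetrically, $F_\tau\ge0$ on $\mathcal T_\downarrow$. On the overlaps $F_1=F_{1/\rho}=0$, and thus $M=0$.

On each component of $\mathcal T_\uparrow$ or $\mathcal T_\downarrow$, the derivative $(e^{-t}M)'=-e^{-t}F_1$ has a constant sign. So $e^{-t}M$ is monotone there, and it vanishes near both ends. Therefore $M=0$ everywhere. ∎

### D. Proof of Theorem V.2

Let $\psi$ be the signal of Lemma C.1 if $n=1$, and that of Lemma B.2 if $n=2$. For $n>2$, use the planar construction in the first two coordinates. All costs have the form
$$\nabla f_i(x)=x/N+v_i\gamma_i(v_i^Tx),\qquad|v_i|=1,$$
where $\gamma_i'\ge0$ is Lipschitz and has compact support. These costs satisfy Assumption II.1 and have bounded Lipschitz Hessians. With $\xi_i=v_i^Tx_i$, equation (1) becomes
$$\phi+\sum_iv_i\big[\gamma_i(\xi_i)+\gamma_i'(\xi_i)(v_i^T\phi-\xi_i)\big]=0. \tag{12}$$
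Thus $\phi$ is a Lipschitz function of the scalars $\xi_i$ alone, and $\dot\xi_i=\nu_i(v_i^T\phi-\xi_i)$. Adding nodes with $\gamma_i=0$ does not change this function.

*Step 1: an exact periodic solution.* For each coordinate $k$, take two nodes directed along that coordinate. Give them a profile equal to $(\xi+b)^2$ near the range of $\psi_k$, with $b$ large. Such a node has output
$$(\psi_k+b)^2-(\psi_k-\xi)^2.$$
Let the two nodes follow the periodic upper and lower solutions $\xi^\uparrow,\xi^\downarrow$ for $\psi_k$. These are $\mathcal C^1$, and they exist because the period maps are contractions.

Their difference $w$ satisfies $\dot w=-\tilde\nu(t)w+(\rho-1)|\psi_k-\xi^\downarrow|$, with $\tilde\nu\in[1,\rho]$. Hence $w>0$, and the two paths never equal $\psi_k$ simultaneously. Fix a smooth partition of unity $\chi^\uparrow+\chi^\downarrow=1$, with each function supported where the corresponding path differs from $\psi_k$.

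By richness, we can add finitely many nodes so that the left side of (12), evaluated at $\phi=\psi$, is a function $\varrho$ of arbitrarily small $\mathcal C^1$ norm. Perturb each of the two paths above to $\tilde\xi$, defined by
$$(\psi_k-\tilde\xi)^2=(\psi_k-\xi)^2+\chi\varrho_k,$$
keeping the sign of $\psi_k-\xi$. The perturbation is $\mathcal C^1$-small and is supported where $\psi_k\ne\xi$, so $\tilde\xi$ is again a path. Now (12) holds exactly. We have obtained a nonconstant periodic solution $\bar\xi$ of the slow dynamics.

There is a time interval on no subinterval of which any $v_i^T\psi$ is constant. On it, the zero sets of the functions $v_i^T\psi-\bar\xi_i$ are closed and nowhere dense. Shifting time, we may therefore assume that none of these functions vanishes on some interval $[0,t_0]$ with $t_0<P$.

Consequently, for small $\Delta>0$ and $|\xi(0)-\bar\xi(0)|\le\Delta$, the curve
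$$\bar\xi(t)+\max\{1-t/t_0,\,0\}\big(\xi(0)-\bar\xi(0)\big),\qquad0\le t\le P, \tag{13}$$
also solves the slow dynamics, with rates in a fixed compact subset of $\Lambda$. Take $\Delta$ below one tenth of the oscillation of $\bar\xi$, and so small that $|\phi-\psi|\le1/2$ within distance $2\Delta$ of $\bar\xi$.

*Step 2: a common initial estimate.* Let $\nu^+>\nu_-$ be a lower bound for the rates of $\bar\xi$, and choose $\nu^0\in(\nu_-,\nu^+)$. Take $x^o=(X,\dots,X)$ with $X$ large. Drive the existing nodes from $x^o$ by $\psi$, with their periodic rates. The residual in (12) then satisfies
$$|\varrho(t)|\le C\min\{1,e^{-\nu^+(t-t_1)}\},\qquad t_1=(\ln X)/\nu^+.$$

For each coordinate $k$, add a *launcher* node with that direction and with rate $\nu^0$. Its coordinate is $\xi(t)=Xe^{-\nu^0t}+O(1)$. It decreases and stays above $\max|\psi|+1$ up to a time $t_2=(\ln X)/\nu^0+O(1)$, which we take to be a multiple of $P$ common to all launchers. Set
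$$\Gamma(t)=C'e^{-\nu^0(t-t_1)}+\nu^0\int_t^\infty e^{\nu^0(u-t)}\varrho_k(u)\,du .$$
Both the integral and $\varrho_k(t)$ are $O(e^{-\nu^0(t-t_1)})$. So, for a large $C'$ independent of $X$,
$$\dot\Gamma=-\nu^0(\Gamma+\varrho_k)<0.$$

Define the function $\gamma$ of the launcher by $\gamma(\xi(t))=\Gamma(t)$ for $0\le t\le t_2$. Extend it by letting $\gamma'$ fall linearly to zero over a unit length on either side. Its output is $\Gamma+\dot\Gamma/\nu^0=-\varrho_k$. Hence (12) holds with $\phi=\psi$ on $[0,t_2]$.

As $X\to\infty$, we have $t_2-t_1\to\infty$. The original nodes therefore arrive arbitrarily close to $\bar\xi(0)$ at time $t_2$. Moreover, a launcher located below $\xi(t_2)+1$ has an arbitrarily small effect on $\phi$.

Fix $X$ so large that the arrival error is below $\Delta/2$, and that such launchers perturb each solution (13) by less than $\Delta/2$ and its value of $\phi$ by less than $1/4$. This is possible by Gronwall's inequality.

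*Step 3: the packet losses.* Add nodes with $\gamma_i=0$ and constant rates until $N$ is large. Use the complete graph, with frames of three round-robin rounds. By choosing the losses we can give each node, independently, any count $k_i\in[N+2,3N]$, while every link delivers at least once per frame.

Let $k=\lfloor3N/R\rfloor\ge N+2$, and give each frame the duration $\varepsilon k/\nu_-$. To implement a rate $\nu_i(t)$, make the cumulative count of node $i$ equal to $\lfloor\varepsilon^{-1}\int\nu_i\rfloor$ at the ends of the frames. All the rates used lie in a fixed compact subset of $\Lambda$. So, for large $N$, the counts lie in $[k,Rk]$, and the schedule is $R$-balanced. Its loss fraction is at most $(3N-k)/(3N-3)$, which tends to $1-1/R$ as $N\to\infty$.

The cumulative counts, multiplied by $\varepsilon$, differ from $\int\nu_i$ by $O(\varepsilon)$. Summation by parts, Lemma A.1(2) and Gronwall's inequality then show that the algorithm follows the slow solution on any fixed horizon. The error is $o(1)$ as $\varepsilon\to0$, uniformly in the rates.

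First implement the rates of Step 2 up to time $t_2$. Then, in each successive period, implement the rates of (13) computed from the current estimates. Rounding these horizons to whole frames adds an error $O(\varepsilon)$ each time.

For all small $\varepsilon$, induction shows that each period starts within $\Delta$ of $\bar\xi(0)$ and stays within $2\Delta$ of $\bar\xi$. The launchers stay below $\xi(t_2)+1$, because their targets have norm at most $\max|\psi|+1$. Hence the estimates oscillate forever. ∎
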